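\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\DP}{\mathbb{DP}_n}
\newcommand{\be}{\mathbf e}
\newcommand{\cl}{\mathcal L}
\newcommand{\cs}{\mathcal S}
\newcommand{\cx}{\mathcal X}
\newcommand{\cz}{\mathcal Z}
\newcommand{\D}{\mathrm D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Riemannian Newton-CG Without Surjectivity for Constructing a Positive Doubly Stochastic Matrix With Prescribed Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhao, and Bai proposed a Riemannian Newton-CG method for the positive doubly stochastic inverse eigenvalue problem. They proved quadratic convergence when the differential is surjective at an accumulation point. We show that this hypothesis never holds and that it can be deleted: every accumulation point in the manifold is a solution, and the whole sequence converges to it Q-quadratically. We then analyze the method, with CG started at zero, without assuming that such a point exists. For almost every spectrum, an initial residual below a fixed threshold gives Q-quadratic convergence to a positive solution, however small the entries of the initial matrix are. For spectra in explicit discs, no threshold is needed if the start respects the Perron vector and the line search tolerances decay geometrically. Two examples show that the exceptional spectra and the threshold cannot be removed in general.
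\end{abstract}

\section{Introduction}
An inverse eigenvalue problem asks for a matrix with a given structure and given spectral data; see \cite{CG05} for theory and applications. This paper concerns the following case.

\medskip
{\bf PDStIEP.} {\em A list $\lambda_1,\dots,\lambda_n$ is known to be the spectrum of some entrywise positive doubly stochastic matrix. Compute such a matrix.}
\medskip

Lists of this kind are called realizable. Riemannian conjugate gradient methods for stochastic and doubly stochastic inverse eigenvalue problems were developed in \cite{SW20,YB16,ZJB16}, and a Riemannian inexact Newton-CG method for nonnegative matrices in \cite{ZBJ18}. Wang, Zhao, and Bai \cite{WZB} wrote the PDStIEP as an equation $F(Z)=0$ on a product manifold $\cz$ and gave monotone and nonmonotone Newton-CG methods for it. Their main results \cite[Theorems 3.2--3.4]{WZB} concern the nonmonotone method. Any accumulation point $Z_*\in\cz$ is stationary for $\frac12\|F\|^2$. If in addition $\D F(Z_*)$ is surjective, then $F(Z_*)=0$ and the iterates converge quadratically.

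For Levenberg--Marquardt methods, to which this one belongs, a rank hypothesis can be replaced by a local error bound. See Yamashita and Fukushima \cite{YF01}, Fan and Yuan \cite{FY05}, and, on manifolds, Adachi, Okuno, and Takeda \cite{AOT22}. These results assume the error bound and do not exclude stationary points with nonzero residual. They also do not address the fact that $\cz$ is incomplete, so that matrix entries may tend to zero.

We prove the following for the nonmonotone method of \cite{WZB}, with CG started at zero.
\begin{enumerate}
\item At every solution, $\D F$ has rank exactly $n^2-1$. Thus the surjectivity hypothesis of \cite{WZB} is never satisfied (Theorem \ref{thm:rank}).
\item Its conclusion holds nevertheless. For every realizable list, multiple eigenvalues included, any accumulation point in $\cz$ is a solution and the convergence is Q-quadratic (Theorem \ref{thm:qc}).
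\item For almost every list, convergence to a positive solution is Q-quadratic from an entire sublevel set of $\|F\|$. No accumulation point and no lower bound on the entries is assumed (Theorems \ref{thm:bd} and \ref{thm:reg}(a)).
\item If the eigenvalues other than $1$ lie in one of an explicit family of discs and the line search tolerances decay geometrically, the same holds from every start aligned with the Perron vector (Theorem \ref{thm:reg}(b)).
\end{enumerate}

Several tools come from earlier work. The local argument uses the splitting of singular values of \cite{FY05}. The finite length argument follows {\L}ojasiewicz's method in the discrete form of \cite{AMA05}. Versions of that method reaching the boundary were recently given for entropic first-order methods by Chen and So \cite{CS26} and, in square-root coordinates, by Salek and Hayashi \cite{SH26}. That a convergent entropic trajectory has a limit satisfying the KKT conditions is also known; see \cite{DT25}. Our blocked points are analogous to Laffey's extreme nonnegative matrices \cite{L98}. The main new steps are the absence of spurious stationary points, the verification of the error bound, and a barrier estimate that keeps the limit positive when the residual tends to zero.

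We use the following notation. For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\|\cdot\|_2$ is the spectral norm, and $[A,B]=AB-BA$. Inequalities and the operations $\odot$, $\oslash$, $\exp$, $\log$ are entrywise. The $e_j$ are the coordinate vectors, $\be$ is the all-ones vector, $u=\be/\sqrt n$, and $E=uu^T$. We put
\[
\cl=\{Y\in\R^{n\times n}: Yu=Y^Tu=0\},\qquad\text{so that}\qquad \cl^\perp=\{a\be^T+\be b^T: a,b\in\R^n\}.
\]
The letters $c,c'$ denote positive constants that may change from line to line.

Section \ref{sec:2} recalls the method. Section \ref{sec:3} states and proves the convergence theorems. Section \ref{sec:4} gives the two examples, and Section \ref{sec:5} concludes.

\section{The Riemannian inexact Newton-CG method}\label{sec:2}
The formulation, metric, retraction, and algorithm below are those of \cite{WZB}.

\subsection{Reformulation}
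Throughout, $n\ge2$ and the list is \emph{admissible}: it is closed under conjugation and contains $1$ exactly once. Every realizable list is admissible by Perron's theorem. As in \cite[Section 2.1]{WZB}, the nonreal pairs $a_j\pm b_j\mathrm i$ ($b_j>0$, $1\le j\le s$) come first. The real numbers $\lambda_{2s+1},\dots,\lambda_n$ follow in any fixed order. Let $m$ be the index with $\lambda_m=1$.

Partition $n\times n$ matrices so that there are $s$ diagonal blocks of order two followed by $n-2s$ of order one. Let $\mathcal V$ be the space of strictly block upper triangular matrices, $\mathcal O(n)$ the orthogonal group, and $\cx=\mathcal O(n)\times(0,\infty)^s\times\mathcal V$. For $X=(Q,w,V)\in\cx$ set
\[
T=\mathrm{blkdiag}\left(\begin{bmatrix}a_j&w_j\\-b_j^2/w_j&a_j\end{bmatrix}_{1\le j\le s},\lambda_{2s+1},\dots,\lambda_n\right)+V,\qquad G(X)=QTQ^T.
\]
By the real Schur decomposition, $G(\cx)$ is the set of real matrices with the prescribed spectrum. Let $\DP$ be the set of positive doubly stochastic matrices and $\cz=\DP\times\cx$. The PDStIEP becomes
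\[
F(Z):=C-G(X)=0,\qquad Z=(C,X)\in\cz .
\]
A \emph{solution} always means a zero of $F$ in $\cz$. The merit function is $f=\frac12\|F\|^2$.

Since $\|T\|\le\sqrt n+\|F(Z)\|$, a bound on $\|F\|$ bounds $V$, $w_j$, and $1/w_j$. Hence
\begin{equation}\label{compact}
X\text{ stays in a compact subset of }\cx\text{ on each sublevel set of }\|F\|;
\end{equation}
compare \cite[Proposition 4.2]{SW20}. The factor $\DP$ is not compact.

\subsection{Geometric properties}
The tangent space of $\DP$ at $C$ is $\cl$, with the Fisher norm $\|\xi\|_C^2=\sum\xi_{ij}^2/c_{ij}$ \cite{DH19}. The metric and retraction on $\cz$ are
\begin{gather*}
\|\xi\|^2=\|\xi_C\|_C^2+\|\xi_Q\|^2+\sum_j\xi_{w,j}^2/w_j+\|\xi_V\|^2,\\
R_Z(\xi)=\big(\mathcal P(C\odot\exp(\xi_C\oslash C)),\ \mathrm{qf}(Q+\xi_Q),\ w\odot\exp(\xi_w\oslash w),\ V+\xi_V\big).
\end{gather*}
Here $\mathcal P(A)$ is the unique doubly stochastic matrix obtained from $A>0$ by positive row and column scalings \cite{S64}, and $\mathrm{qf}$ is Gram--Schmidt orthonormalization. We write $|Z-Z'|$ and $|X-X'|$ for ambient Euclidean distances. Near any point of $\cz$, the Euclidean and Riemannian distances are equivalent.

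The differential of $G$ has the form
\begin{equation}\label{DG}
\D G(X)[\xi]=[K,G(X)]+Q\dot TQ^T,\qquad K=\xi_QQ^T=-K^T,
\end{equation}
where the variation $\dot T$ of $T$ has zero diagonal entries and strictly block upper triangular part $\xi_V$.

For $C\in\DP$ and $Y\in\R^{n\times n}$, let $Y^C$ minimize $\sum c_{ij}H_{ij}^2$ over $H\in Y+\cl^\perp$. It is the unique element of $Y+\cl^\perp$ with $C\odot Y^C\in\cl$. Then
\[
\D F(Z)^*[Y]=\big(C\odot Y^C,\,-\D G(X)^*[Y]\big).
\]
Testing with variations of $C$, $V$, and $Q$ shows that $\D F(Z)^*[Y]=0$ implies
\begin{equation}\label{ker}
Y\in\cl^\perp,\qquad Q^TYQ\text{ is block lower triangular},\qquad [G(X)^T,Y]\text{ is symmetric}.
\end{equation}

We add three definitions. A point $X$ is \emph{aligned} if it lies in the closed submanifold
\[
\cs=\{(Q,w,V)\in\cx:\ Qe_m=\pm u,\ Ve_m=V^Te_m=0\}.
\]
Clearly $G(\cs)\subset E+\cl$. A point $X\in\cs$ is \emph{blocked} if $G(X)\ge0$, $G(X)$ has a zero entry, and no $\xi\in T_X\cs$ makes $\D G(X)[\xi]$ positive at all the zero entries of $G(X)$. The ordered list is \emph{regular} if it has no blocked point.

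\subsection{The algorithm}
\begin{algorithm}[{\cite[Algorithm 2.2]{WZB}}]\label{alg}\mbox{}
\begin{description}
\item[Step 0.] Take $Z_0\in\cz$, $\tau,\rho,\sigma_{\max}\in(0,1)$, $\delta\in(0,\frac12)$, and sequences $\eta_k,\gamma_k\ge0$ with $\gamma:=\sum\gamma_k<\infty$. Set $k=0$.
\item[Step 1.] Put $F_k=F(Z_k)$ and $\varphi_k=\|F_k\|$. Stop if $\varphi_k=0$.
\item[Step 2.] Put $J_k=\D F(Z_k)$ and $\sigma_k=\min\{\sigma_{\max},\varphi_k\}$. Starting from zero, take one or more CG steps on $(J_kJ_k^*+\sigma_k)Y=-F_k$ to obtain $Y_k$ with
\[
r_k:=(J_kJ_k^*+\sigma_k)Y_k+F_k,\qquad \|r_k\|\le\min\{\eta_k,\varphi_k\}\varphi_k .
\]
Set $\Delta_k=J_k^*Y_k$ and $g_k=J_k^*F_k=\operatorname{grad}f(Z_k)$.
\item[Step 3.] If $\|F(R_{Z_k}(\Delta_k))\|\le\tau\varphi_k$, let $\alpha_k=1$. If not, let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
\begin{equation}\label{ls}
\|F(R_{Z_k}(\alpha\Delta_k))\|^2\le(1+\gamma_k)\varphi_k^2-\delta\alpha^2|\ip{g_k}{\Delta_k}|.
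\end{equation}
\item[Step 4.] Set $Z_{k+1}=R_{Z_k}(\alpha_k\Delta_k)$, increase $k$, and return to Step 1.
\end{description}
\end{algorithm}

In \cite{WZB} it is also required that $\eta_k\to0$ and $\eta_k,\gamma_k>0$, which we do not need. The initial CG iterate is left unspecified there; Remark \ref{rem} covers other choices. We write $Z_k=(C_k,X_k)$.

\section{Convergence analysis}\label{sec:3}
We begin with the main results. A run that stops has found a solution, so only infinite runs need to be considered.

\begin{theorem}\label{thm:rank}
Every stationary point of $f$ in $\cz$ is a solution. At every solution $Z$, the kernel of $\D F(Z)^*$ is spanned by $E$, so $\D F(Z)$ has rank $n^2-1$.
\end{theorem}

\begin{theorem}\label{thm:qc}
Let $\{Z_k\}$ be an infinite sequence generated by Algorithm \ref{alg}. If it has an accumulation point $Z_*\in\cz$, then $F(Z_*)=0$, $Z_k\to Z_*$, and for all large $k$,
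\[
\alpha_k=1,\qquad \varphi_{k+1}\le c\varphi_k^2,\qquad |Z_{k+1}-Z_*|\le c|Z_k-Z_*|^2 .
\]
Otherwise $\min_{i,j}(C_k)_{ij}\to0$. The first case occurs whenever $Z_0$ is sufficiently close to any given solution.
\end{theorem}

The next two theorems do not assume an accumulation point in $\cz$.

\begin{theorem}\label{thm:bd}
There is $\varepsilon_0>0$, depending only on the ordered list, such that every infinite sequence generated by Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] The limit $\ell=\lim\varphi_k$ exists, and $\ell=0$ or $\ell\ge\varepsilon_0$. If $\varphi_0<e^{-\gamma/2}\varepsilon_0$, then $\ell=0$.
\item[(b)] If $\ell=0$, then $\sum(\varphi_k+|Z_{k+1}-Z_k|)<\infty$ and $Z_k\to(C_*,X_*)$, where $X_*\in\cs$ and $C_*=G(X_*)$ is doubly stochastic with the prescribed spectrum. Either $C_*>0$ or $X_*$ is blocked.
\end{enumerate}
In particular, if the list is regular and $\varphi_0<e^{-\gamma/2}\varepsilon_0$, then $\{Z_k\}$ converges Q-quadratically to a solution.
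\end{theorem}

\begin{theorem}\label{thm:reg}\mbox{}
\begin{enumerate}
\item[(a)] Given an admissible list, multiply each $\lambda_j$, $j\ne m$, by $t>0$. The result is regular for all but finitely many $t$. For fixed $n,s,m$, almost every list is regular with respect to Lebesgue measure on its $n-1$ real parameters.
\item[(b)] Suppose that, for some $\nu\in[0,1)$,
\begin{equation}\label{disc}
|\lambda_j-\nu|<\frac{1-\nu}{n-1}\qquad(j\ne m).
\end{equation}
Then the list is regular. If also $\gamma_k=O(\beta^k)$ for some $\beta\in(0,1)$, then from every $Z_0\in\DP\times\cs$, Algorithm \ref{alg} stops at a solution or converges Q-quadratically to one.
\end{enumerate}
\end{theorem}

The proofs rest on seven lemmas. The first is an error bound that holds up to the boundary of $\DP$.

\begin{lemma}\label{lem:eb}
For each compact $\mathcal K\subset\cx$ there is $c$ with the following property. For all $X\in\mathcal K$ and $C\in E+\cl$, some $X'\in\cs$ satisfies $|X'-X|\le c\|C-G(X)\|$.
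\end{lemma}

\begin{proof}
Let $\varphi=\|C-G(X)\|$ and $x=Q^Tu$. Since $Cu=C^Tu=u$, both $(T-I)x$ and $(T-I)^Tx$ have norm at most $\varphi$. Split at the index $m$:
\[
T=\begin{bmatrix}T_-&*&*\\0&1&*\\0&0&T_+\end{bmatrix},\qquad x=\begin{bmatrix}x_-\\x_m\\x_+\end{bmatrix}.
\]
Then $\|(T_+-I)x_+\|\le\varphi$ and $\|(T_--I)^Tx_-\|\le\varphi$. The eigenvalue $1$ is simple, so $T_\pm-I$ have uniformly bounded inverses on $\mathcal K$. As $x$ is a unit vector, it follows that $\|x\mp e_m\|\le c\varphi$ for one choice of sign. Hence $Ve_m=(T-I)e_m$ and $V^Te_m=(T-I)^Te_m$ have norm at most $c\varphi$. To obtain $X'$, set row and column $m$ of $V$ to zero and multiply $Q$ on the left by the plane rotation taking $Qe_m$ to $\pm u$.
\end{proof}

Next we describe the CG direction. In Lemmas \ref{lem:cg}, \ref{lem:desc}, and \ref{lem:loc} we often drop the index $k$.

\begin{lemma}\label{lem:cg}
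Let $d=-\ip g\Delta$. Then
\begin{gather}
d=\|F+\sigma Y\|^2+\sigma\|\Delta\|^2=\varphi^2+\sigma\ip FY\le\varphi^2,\label{cg1}\\
\|Y\|\le\varphi/\sigma,\qquad \|J\Delta\|^2\le d+\|r\|^2,\qquad \|g\|^2\le(\|J\|^2+\sigma)d,\label{cg2}
\end{gather}
where $\|J\|$ is the operator norm.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projector onto the Krylov space of the last CG step. Then $PF=F$, $PY=Y$, and $Pr=0$. Since $r=J\Delta+\sigma Y+F$, we get
\[
PJ\Delta=-(F+\sigma Y),\qquad (I-P)J\Delta=r,\qquad (J^*PJ+\sigma)\Delta=-g .
\]
These identities give the first formula for $d$ and the last two bounds in \eqref{cg2}. The second formula follows from $d=-\ip F{PJ\Delta}$. Finally, $\ip rY=0$ reads $-\ip FY=\|\Delta\|^2+\sigma\|Y\|^2$. This gives $d\le\varphi^2$ and $\|Y\|\le\varphi/\sigma$.
\end{proof}

Thus $Y$ is bounded on sublevel sets. For such directions, the retraction obeys a Taylor estimate that does not deteriorate near the boundary.

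\begin{lemma}\label{lem:retr}
Let $C\in\DP$, $\|Y\|\le M$, $\xi=C\odot Y^C$, and $C(\alpha)=\mathcal P(C\odot\exp(\alpha\xi\oslash C))$ for $0\le\alpha\le1$. Then
\begin{equation}\label{log}
\log C(\alpha)-\log C-\alpha Y\in\cl^\perp .
\end{equation}
Moreover, with $c$ depending only on $n$ and $M$,
\[
\|\log C(\alpha)-\log C\|\le c,\qquad\|C(\alpha)-C-\alpha\xi\|\le c\alpha^2\|\xi\|_C^2,\qquad \|C(\alpha)-C\|\le c\|\xi\|_C .
\]
\end{lemma}

\begin{proof}
Stewart \cite{St89} and Todd \cite{T90} proved that, for a fixed $A$ of full column rank, $A(A^TDA)^{-1}A^TD$ is bounded over all positive definite diagonal $D$. Taking the columns of $A$ to be a basis of $\cl^\perp$, we get $\|Y^C\|\le\kappa\|Y\|$ for all $Y$ and all $C\in\DP$, with $\kappa$ depending only on $n$.

By the definition of $\mathcal P$, the matrix $C(\alpha)$ is the unique point of $\DP$ satisfying \eqref{log}. It is smooth in $\alpha$ by the implicit function theorem, because the Fisher form is positive definite on $\cl$. Put $H=\dot C\oslash C(\alpha)$. Then $H\in Y+\cl^\perp$ and $\dot C\in\cl$, so $H=Y^{C(\alpha)}$ and $\|H\|\le\kappa M$. This proves the first bound and shows that $C(\alpha)\le e^{\kappa M}C$. By the minimizing property of $H$,
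\[
\sum c_{ij}(\alpha)H_{ij}^2\le\sum c_{ij}(\alpha)(Y^C)_{ij}^2\le e^{\kappa M}\|\xi\|_C^2 .
\]
Now $\ddot C=C(\alpha)\odot(H\odot H+\dot H)$, with $\ddot C\in\cl$ and $\dot H\in\cl^\perp$. For any matrix $N$, put $N'=N^{C(\alpha)}$. Since $C(\alpha)\odot N'\in\cl$,
\[
\ip{\ddot C}N=\ip{\ddot C}{N'}=\sum c_{ij}(\alpha)H_{ij}^2N'_{ij}\le\kappa e^{\kappa M}\|N\|\,\|\xi\|_C^2 .
\]
This proves the second bound. The third follows because $\|\xi\|\le\|\xi\|_C\le M$.
\end{proof}

We shall use four standard facts from semialgebraic geometry \cite{BCR}.
\begin{itemize}
\item Sets defined from semialgebraic data by first-order formulas are semialgebraic.
\item A point in the closure of a semialgebraic set is the value at $0$ of an analytic curve lying in the set for small $t>0$.
\item A semialgebraic function that is positive for small $t>0$ is asymptotic to $ct^{\theta_0}$ for some $\theta_0$.
\item A semialgebraic family of nonempty sets over an interval has a piecewise $C^1$ selection.
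\end{itemize}

\begin{lemma}\label{lem:loj}
Let $\Psi=F$, or let $\Psi=\|F\|^2-\ell^2$ for a constant $\ell$. There are $\varepsilon\in(0,1)$ and $\theta\in[\frac12,1)$ such that
\[
\|\D\Psi(Z)^*[Y]\|\ge\|\Psi(Z)\|^\theta
\]
whenever $Z\in\cz$, $0<\|\Psi(Z)\|\le\varepsilon$, $\|Y\|\le1$, and $|\ip{\Psi(Z)}Y|\ge\frac12\|\Psi(Z)\|$.
\end{lemma}

\begin{proof}
Consider the pairs $(Z,Y)$ satisfying the two conditions on $Y$. Let $\omega(t)$ be the smaller of $1$ and the infimum of $\|\D\Psi(Z)^*[Y]\|$ over such pairs with $\|\Psi(Z)\|=t$. This function is semialgebraic. It suffices to prove that $\omega(t)/t\to\infty$ as $t\downarrow0$, since then $\omega(t)\sim ct^{\theta_0}$ with $\theta_0<1$.

Suppose not. Then for some $M'$ there are such pairs with $\|\Psi\|>0$ arbitrarily small and $\|\D\Psi^*[Y]\|\le M'\|\Psi\|$. Write $C=S\odot S$ with $S>0$. By \eqref{compact} and curve selection, there is an analytic curve $(S(t),X(t),Y(t))$ consisting of such pairs for $t>0$, with $X(0)\in\cx$ and $\Psi=0$ at $t=0$. Its Riemannian speed $\|\dot Z\|$ is bounded, because $\|\dot C\|_C=2\|\dot S\|$. Along the curve, $\Psi$ is analytic and vanishes at $0$ to some finite order $p\ge1$. Hence $t\dot\Psi=p\Psi+O(t\|\Psi\|)$, and
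\[
\Big(\frac p2-O(t)\Big)\|\Psi\|\le|\ip Y{t\dot\Psi}|\le t\,\|\D\Psi^*[Y]\|\,\|\dot Z\|\le ct\|\Psi\| .
\]
This is impossible for small $t>0$.
\end{proof}

From now on, $\varepsilon_0$ and $\theta$ are the constants of Lemma \ref{lem:loj} for $\Psi=F$. The choice $Y=F/\|F\|$ gives
\begin{equation}\label{gap}
\|\operatorname{grad}f(Z)\|\ge\|F(Z)\|^{1+\theta}\qquad\text{if }\|F(Z)\|\le\varepsilon_0 .
\end{equation}

\begin{lemma}\label{lem:desc}
Algorithm \ref{alg} is well defined and $\varphi_k\le e^{\gamma/2}\varphi_0$. There are constants independent of $k$ such that
\begin{equation}\label{desc}
\alpha_k\ge c',\qquad |Z_{k+1}-Z_k|\le c\|\Delta_k\|,\qquad \varphi_{k+1}^2\le(1+\gamma_k)\varphi_k^2-c'd_k .
\end{equation}
If $\varphi_k\le\varepsilon_1:=\min\{\varepsilon_0,\sigma_{\max},\frac12\}$, then
\begin{equation}\label{dlow}
d_k\ge\tfrac12\varphi_k^{1+2\theta}.
\end{equation}
For an infinite run, $\ell=\lim\varphi_k$ exists, $\sum d_k<\infty$, and $\|g_k\|\to0$.
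\end{lemma}

\begin{proof}
Suppose first that $\varphi\le\varepsilon_1$. Then $\sigma=\varphi$ and $\|Y\|\le1$. If $|\ip FY|<\varphi/2$, then \eqref{cg1} gives $d\ge\varphi^2/2$. Otherwise Lemma \ref{lem:loj} gives $d\ge\varphi\|\Delta\|^2\ge\varphi^{1+2\theta}$. This proves \eqref{dlow}. It also gives $\|r\|^2\le\varphi^4\le d$, and so $\|J\Delta\|^2\le2d$.

Every accepted step satisfies $\varphi_{k+1}^2\le(1+\gamma_k)\varphi_k^2$. Hence the iterates stay in the set $\|F\|\le e^{\gamma/2}\varphi_0$. On this set $\varphi/\sigma$ is bounded by some $M$. Also $\|J\|\le c$, by \eqref{compact} and $\|\xi\|\le\|\xi\|_C$. If $\varphi>\varepsilon_1$, then $\sigma\ge\varepsilon_1$ and $\|J\Delta\|^2\le c\|\Delta\|^2\le cd$. In all cases, therefore,
\[
\|Y\|\le M,\qquad\|J\Delta\|^2\le cd\le c\varphi^2,\qquad \varphi\|\Delta\|^2\le Md\le M\varphi^2 .
\]
Apply Lemma \ref{lem:retr} to the component $C$, and Taylor's theorem on a compact set to the component $X$. This gives the second bound in \eqref{desc} and
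\[
\|F(R_Z(\alpha\Delta))-F-\alpha J\Delta\|\le c\alpha^2\|\Delta\|^2\le c\varphi\qquad(0\le\alpha\le1).
\]
Consequently, for a constant $c_1$,
\[
\|F(R_Z(\alpha\Delta))\|^2\le\|F+\alpha J\Delta\|^2+c\alpha^2\varphi\|\Delta\|^2\le\varphi^2-2\alpha d+c_1\alpha^2d .
\]
Thus \eqref{ls} holds for all $\alpha\le\min\{1,2/(c_1+\delta)\}$, which bounds $\alpha_k$ from below. The last bound in \eqref{desc} follows from \eqref{ls}, or from $d\le\varphi^2$ when the first test of Step 3 succeeds.

Finally, put $h_k=\varphi_k\prod_{j\ge k}(1+\gamma_j)^{1/2}$. Then $h_k/\varphi_k\to1$ and
\begin{equation}\label{hk}
h_{k+1}^2\le h_k^2-c'd_k .
\end{equation}
The remaining assertions follow from this and \eqref{cg2}.
\end{proof}

\begin{lemma}\label{lem:len}
For an infinite run with $\ell=0$, we have $\sum(\|\Delta_k\|+\varphi_k)<\infty$. If $\ell>0$ and $\gamma_k=O(\beta^k)$ with $0<\beta<1$, then $\sum\|\Delta_k\|<\infty$.
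\end{lemma}

\begin{proof}
In each case we find a positive sequence $h_k$ and $\vartheta\in[\frac12,1)$ such that, for large $k$,
\begin{equation}\label{kl}
h_k-h_{k+1}\ge c'(\|\Delta_k\|^2+h_k^{2\vartheta}).
\end{equation}
By concavity, this implies
\[
h_k^{1-\vartheta}-h_{k+1}^{1-\vartheta}\ge(1-\vartheta)h_k^{-\vartheta}(h_k-h_{k+1})\ge c'(\|\Delta_k\|+h_k^\vartheta),
\]
so that $\sum(\|\Delta_k\|+h_k^\vartheta)<\infty$.

If $\ell=0$, use the sequence in \eqref{hk}. Then $h_k-h_{k+1}\ge c'd_k/\varphi_k$, and \eqref{kl} with $\vartheta=\theta$ follows from \eqref{cg1} and \eqref{dlow}. Also $\varphi_k\le h_k^\theta$ for large $k$.

If $\ell>0$, choose $c_2>0$ with $\gamma_k\varphi_k^2\le c_2\beta^k$, and put $h_k=\varphi_k^2-\ell^2+2c_2\beta^k/(1-\beta)$. By \eqref{desc}, $h_k-h_{k+1}\ge c'd_k+c_2\beta^k$. Since $h_k\to0$, each $h_k$ is positive. Since $\sigma_k$ is bounded below, $d_k\ge c'\|\Delta_k\|^2$. Let $\vartheta$ be the exponent of Lemma \ref{lem:loj} for $\Psi=\|F\|^2-\ell^2$. For large $k$,
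\[
d_k\ge c'\|g_k\|^2\ge c'|\varphi_k^2-\ell^2|^{2\vartheta},\qquad \beta^k\ge\beta^{2\vartheta k}.
\]
These inequalities give \eqref{kl}.
\end{proof}

The last lemma is local. It uses Theorem \ref{thm:rank}, whose proof below relies only on Lemma \ref{lem:eb}.

\begin{lemma}\label{lem:loc}
Each solution $Z_*$ has a neighborhood on which the following holds with a uniform constant $c$. Let $\varphi=\|F(Z)\|>0$ and $J=\D F(Z)$, and let $Y$ be any matrix for which $r=(JJ^*+\varphi)Y+F(Z)$ satisfies $\|r\|\le\varphi^2$. Then $\Delta=J^*Y$ satisfies
\[
|R_Z(\Delta)-Z|\le c\varphi,\qquad\|F(R_Z(\Delta))\|\le c\varphi^2 .
\]
\end{lemma}

\begin{proof}
Take $X'$ from Lemma \ref{lem:eb} and put $Z'=(G(X'),X')$. Then $|Z'-Z|\le c\varphi$. For $Z$ near $Z_*$ we have $G(X')>0$, so $Z'$ is a solution. Taylor expansion in a chart gives
\[
-F(Z)=J\zeta+v,\qquad\|\zeta\|\le c\varphi,\qquad\|v\|\le c\varphi^2 .
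\]
Let $\varsigma_1\ge\dots\ge\varsigma_{n^2}$ be the square roots of the eigenvalues of $JJ^*$. By Theorem \ref{thm:rank} at $Z_*$, we have $\varsigma_{n^2-1}\ge c'$ near $Z_*$. By the same theorem at $Z'$, we have $\varsigma_{n^2}\le\|J^*E\|\le c\varphi$. Thus $\varphi\varsigma_i/(\varsigma_i^2+\varphi)\le c\varphi$ for all $i$.

From $Y=(JJ^*+\varphi)^{-1}(J\zeta+v+r)$ we obtain
\[
\|\Delta\|\le\|\zeta\|+\frac{\|v+r\|}{2\sqrt\varphi}\le c\varphi,\qquad
\varphi\|Y\|\le c\varphi\|\zeta\|+\|v+r\|\le c\varphi^2 .
\]
Hence $F(Z)+J\Delta=r-\varphi Y=O(\varphi^2)$. Taylor's theorem for $R$ and $F\circ R$ finishes the proof.
\end{proof}

We now prove the four theorems.

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Let $Z=(C,X)\in\cz$ and $G=G(X)$. Write $C=E+B$ with $B\in\cl$. Perron's theorem applied to $C^TC$ gives $\|B\|_2<1$. Every $Y\in\cl^\perp$ has the form
\begin{equation}\label{pq}
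Y=zE+up^T+qu^T,\qquad z\in\R,\quad p,q\perp u .
\end{equation}
For such $Y$ we have $[C^T,Y]=u\big((I-B)p\big)^T-\big((I-B^T)q\big)u^T$. This matrix is symmetric if and only if
\begin{equation}\label{sym}
(I-B)p=-(I-B^T)q .
\end{equation}

\emph{Stationary points.} Suppose that $\D F(Z)^*[F]=0$. By \eqref{ker}, $Y=F$ has the form \eqref{pq}. The matrix $[C^T,F]=[G^T,F]+[F^T,F]$ is symmetric, so \eqref{sym} holds. If $q=0$, then $p=0$ and $G=(1-z)E+B$. Since $1$ is an eigenvalue of $G$, we get $z=0$, and hence $F=0$. It remains to exclude $q\ne0$.

By \eqref{ker}, the matrix $[T^T,Q^TFQ]$ is block lower triangular and symmetric, hence block diagonal. Its diagonal blocks of order one are commutators of scalars and so vanish. It therefore annihilates $e_m,\dots,e_n$. The span of these vectors is invariant under $T^T$ and contains an eigenvector for the eigenvalue $1$. So there is a real $y\ne0$ with $G^Ty=y$ and $[G^T,F]y=0$. Then $G^TFy=Fy$. Because $1$ is simple,
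\[
Fy=\mu y\qquad\text{for some }\mu\in\R .
\]

If $\mu=0$, then $y^TCy=y^TGy=\|y\|^2$. As $\|B\|_2<1$, the vector $y$ is a multiple of $u$. Then $0=Fu=zu+q$, contrary to $q\ne0$.

If $\mu\ne0$, then $y$ lies in the range of $F$, so $y=y_0u+y_1q$. The $q$-component of $Fy=\mu y$ gives $y_0=\mu y_1$, so we may take $y=\mu u+q$. The $u$-component of $Fy=\mu y$ and the two components of $(C-F)^Ty=y$ along $u$ and $u^\perp$ read
\[
\mu^2=z\mu+p^Tq,\qquad z\mu=-\|q\|^2,\qquad (I-B^T)q=-\mu p .
\]
The last equation shows that $p\neq0$, and with \eqref{sym} it gives $(I-B)p=\mu p$. Hence $\mu>0$. Next, $-\mu\,p^Tq=q^T(I-B^T)q>0$, so $p^Tq<0$. But then $\mu^2=-\|q\|^2+p^Tq<0$, a contradiction.

\emph{Rank.} Let $F(Z)=0$. Then $X\in\cs$ by Lemma \ref{lem:eb}. By \eqref{DG}, every tangent vector $\xi$ satisfies
\[
\ip E{\D F(Z)[\xi]}=u^T\xi_Cu-u^T[K,C]u-\dot T_{mm}=0 .
\]
So $E$ lies in the kernel of $\D F(Z)^*$.

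Conversely, let $Y$ lie in that kernel. Since $G=C$, \eqref{ker} gives \eqref{pq} and \eqref{sym}. Let $U_-$ and $U_+$ be the spans of the columns of $Q$ before and after column $m$. Block lower triangularity of $Q^TYQ$ gives $p\in U_-$ and $q\in U_+$. Moreover $BU_-\subset U_-$ and $B^TU_+\subset U_+$. The two sides of \eqref{sym} thus lie in orthogonal subspaces, so both vanish. Hence $p=q=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qc}]
Let $\bar Z$ be a solution. Choose $\varrho>0$ so that the closed ball of radius $2\varrho$ about $\bar Z$ in $\cz$ is compact, Lemma \ref{lem:loc} applies on it, and $\varphi\le\sigma_{\max}$ and $c\varphi\le\min\{\tau,\frac12\}$ there.

Suppose that $|Z_k-\bar Z|\le\varrho$ and $2c\varphi_k\le\varrho$ for some $k$. By induction, for every $j\ge k$ the point $Z_j$ lies in the ball and
\[
\alpha_j=1,\qquad\varphi_{j+1}\le c\varphi_j^2\le\tfrac12\varphi_j,\qquad|Z_{j+1}-Z_j|\le c\varphi_j .
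\]
So the sequence converges to a solution $Z_\infty$, with $|Z_j-Z_\infty|\le2c\varphi_j$. Since $F$ is Lipschitz on the ball, $\varphi_j=O(|Z_j-Z_\infty|)$. Therefore
\[
|Z_{j+1}-Z_\infty|\le2c^2\varphi_j^2=O(|Z_j-Z_\infty|^2).
\]
Taking $k=0$ proves the last assertion of the theorem.

Now let $Z_*\in\cz$ be an accumulation point. It is stationary by Lemma \ref{lem:desc}, hence a solution by Theorem \ref{thm:rank}. The argument above applies with $\bar Z=Z_*$, and necessarily $Z_\infty=Z_*$. If there is no accumulation point in $\cz$, then \eqref{compact} forces $\min_{i,j}(C_k)_{ij}\to0$.
\end{proof}

\begin{remark}\label{rem}
Lemma \ref{lem:loc} uses only the bound on $r$. Under the parameter conditions of \cite{WZB}, accumulation points are stationary by \cite[Theorem 3.2]{WZB}, whatever the initial CG iterate. So Theorem \ref{thm:qc} also holds in that generality.

Surjectivity can likewise be deleted for the monotone method \cite[Algorithm 2.1]{WZB}. Indeed, the other conditions in \cite[Assumption 3.1]{WZB} and its acceptance test force $\varphi_k\to0$. Any accumulation point is then a solution, and near it Lemma \ref{lem:loc} shows that the full step is accepted.
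\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:bd}]
Part (a) follows from Lemma \ref{lem:desc} and \eqref{gap}.

Let $\ell=0$. By Lemma \ref{lem:len}, \eqref{desc}, and \eqref{compact}, the series in (b) converges and $Z_k\to(C_*,X_*)$ with $X_*\in\cx$. The matrix $C_*=G(X_*)$ is doubly stochastic, and $X_*\in\cs$ by Lemma \ref{lem:eb}.

Suppose that $C_*$ has a zero entry and $X_*$ is not blocked. Choose $\xi_*\in T_{X_*}\cs$ with $\D G(X_*)[\xi_*]$ positive at all zero entries of $C_*$. Using a submanifold chart, extend $\xi_*$ to a smooth vector field $\xi$ near $X_*$ that is tangent to $\cs$ at points of $\cs$. Put $U(X)=\D G(X)[\xi(X)]$, and let $N(X)$ be its orthogonal projection onto $\cl$. Since $G(\cs)\subset E+\cl$, we have $U=N$ on $\cs$.

Write $N_k=N(X_k)$ for large $k$. Lemma \ref{lem:eb} gives $\|U(X_k)-N_k\|\le c\varphi_k$. Also $\|Y_k\|\le1$, and $-\D G(X_k)^*[Y_k]$ is a component of $\Delta_k$. Hence
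\begin{equation}\label{NY}
|\ip{N_k}{Y_k}|\le|\ip{\xi(X_k)}{\D G(X_k)^*[Y_k]}|+c\varphi_k\le c(\|\Delta_k\|+\varphi_k).
\end{equation}

At the zero entries of $C_*$, the entries of $N_k$ are eventually bounded below by a positive number, and those of $\log C_k$ are negative. The other entries of $\log C_k$ are bounded. So for a large enough constant $c_3$ and all large $k$,
\[
\psi_k:=c_3-\ip{N_k}{\log C_k}\ge c'(1+\|\log C_k\|).
\]
In particular $\psi_k\to\infty$. On the other hand, \eqref{log}, \eqref{desc}, and \eqref{NY} give
\[
\psi_{k+1}-\psi_k=-\ip{N_{k+1}-N_k}{\log C_{k+1}}-\alpha_k\ip{N_k}{Y_k}\le t_k\psi_{k+1},
\]
where $t_k=c(\|\Delta_k\|+\varphi_k)$ is summable. Thus $\psi_{k+1}\le\psi_k/(1-t_k)$ for large $k$, and $\psi_k$ is bounded. This contradiction proves (b).

For a regular list we conclude that $C_*>0$, and Theorem \ref{thm:qc} gives the rate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
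(a) The scaled list is admissible for all but finitely many $t$. Let $G_t$ be its map $G$. The map $X=(Q,w,V)\mapsto X^t=(Q,tw,tV)$ is a diffeomorphism of $\cs$, and
\begin{equation}\label{scale}
G_t(X^t)=E+t(G(X)-E)\qquad(X\in\cs).
\end{equation}
The set of pairs $(t,X)$ with $X^t$ blocked for $G_t$ is semialgebraic. If infinitely many $t$ occur, there is a $C^1$ curve $X(t)\in\cs$ of such points over an open interval.

The matrix $\Gamma(t)=E+t(G(X(t))-E)$ is nonnegative on this interval. At each zero entry of $\Gamma(t)$ its derivative therefore vanishes:
\[
0=\dot\Gamma_{ij}(t)=-\frac1{nt}+t\big(\D G(X(t))[\dot X(t)]\big)_{ij}.
\]
By \eqref{scale}, the matrix $t\,\D G(X(t))[\dot X(t)]$ is the image under $\D G_t$ of a vector tangent to $\cs$ at $X(t)^t$. It is positive at all zero entries of $\Gamma(t)$, so that point is not blocked. This contradiction proves the first claim.

The nonregular lists form a semialgebraic subset of $\R^{n-1}$ that meets each ray from the origin in a finite set. Such a set has measure zero.

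(b) For $X\in\cs$, define $\xi\in T_X\cs$ by
\[
\xi_Q=0,\qquad\xi_V=-V,\qquad\xi_{w,j}=w_j\frac{b_j^2-w_j^2}{b_j^2+w_j^2}.
\]
Then $T+\dot T$ is block diagonal, and its blocks of order two are
\[
\begin{bmatrix}a_j&\tilde b_j\\-\tilde b_j&a_j\end{bmatrix},\qquad 0<\tilde b_j=\frac{2w_jb_j^2}{b_j^2+w_j^2}\le b_j .
\]
Therefore
\begin{equation}\label{Cplus}
C^+(X):=G(X)+\D G(X)[\xi]=\nu I+(1-\nu)E+B^+,
\end{equation}
where $B^+\in\cl$ and $\|B^+\|_2\le\max_{j\ne m}|\lambda_j-\nu|$. By \eqref{disc},
\[
|B^+_{ij}|=|(e_i-\be/n)^TB^+(e_j-\be/n)|\le\frac{n-1}n\|B^+\|_2<\frac{1-\nu}n .
\]
So $C^+(X)\in\DP$. In particular $X$ is not blocked, and the list is regular.

We next show that $X_k\in\cs$ implies $X_{k+1}\in\cs$. Let $Y\in\cl$. The $Q$-component of $J_k^*Y$ is $KQ$, where $K$ is, up to sign, the skew part of $[G(X_k)^T,Y]$. Hence $Ku=0$. The $V$-component is the strictly block upper triangular part of $-Q^TYQ$, so its row and column $m$ vanish. Thus the $X$-component of $J_k^*Y$ is tangent to $\cs$, and $J_kJ_k^*$ maps $\cl$ into itself.

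Since $F_k\in\cl$, CG produces $Y_k\in\cl$. Column $m$ of $Q+\alpha_kKQ$ is then $\pm u$ and is orthogonal to the other columns, so $\mathrm{qf}$ preserves it. This proves $X_{k+1}\in\cs$.

Consider now an infinite run from $\DP\times\cs$ with $\gamma_k=O(\beta^k)$. By Theorems \ref{thm:qc} and \ref{thm:bd}(b), it suffices to show that $\ell=0$. Suppose that $\ell>0$. By Lemma \ref{lem:len}, $Z_k\to(C_*,X_*)$ with $C_*$ doubly stochastic and $X_*\in\cs$. Put $F_*=C_*-G(X_*)$ and $\sigma_*=\min\{\sigma_{\max},\ell\}$.

Since $\|g_k\|\to0$, we have $\D G(X_*)^*[F_*]=0$. Since $d_k\to0$, \eqref{cg1} gives $Y_k\to-F_*/\sigma_*$. Let $N=C^+(X_*)-C_*\in\cl$. By \eqref{Cplus}, $\ip N{F_*}=-\ell^2$, so $\ip N{Y_k}\to\ell^2/\sigma_*>0$. By \eqref{log} and $\alpha_k\ge c'$,
\[
\ip N{\log C_k}=\ip N{\log C_0}+\sum_{j<k}\alpha_j\ip N{Y_j}\to+\infty .
\]
But the terms $N_{ij}\log(C_k)_{ij}$ are bounded where $(C_*)_{ij}>0$ and negative where $(C_*)_{ij}=0$. This is a contradiction.
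\end{proof}

\section{Examples}\label{sec:4}
Both examples use realizable lists. The first shows that regularity cannot be dropped from Theorem \ref{thm:bd}, and that equality cannot be allowed in \eqref{disc}.

\begin{example}\label{ex:1}
Let $n\ge3$ and take the list $(1,-\frac1{n-1},0,\dots,0)$. It is realized by the positive matrix
\[
E-\frac{(e_1-e_2)(e_1-e_2)^T}{2(n-1)} .
\]
Let $v$ be the unit vector in the direction of $e_n-\be/n$. Let $Q_0$ have first columns $u,v$, and let $V_0=0$. Then $X_0\in\cs$, and $G_0=G(X_0)=E-vv^T/(n-1)$ is doubly stochastic with $(G_0)_{nn}=0$. Take $C_0=(1-t)G_0+tE$ with $0<t<1$.

Let $\mathcal I$ be the space of matrices commuting with all permutation matrices that fix $e_n$. Then $C_0,G_0\in\mathcal I$, and $\mathcal I\cap\cl$ is spanned by $vv^T$ and $I-E-vv^T$. For $Y\in\mathcal I\cap\cl$, the matrix $Q_0^TYQ_0$ is diagonal, so $\D G(X_0)^*[Y]=0$ by \eqref{DG}. If also $C\in\mathcal I\cap\DP$, uniqueness shows that $C\odot Y^C\in\mathcal I\cap\cl$ and that the retraction stays in $\mathcal I$.

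By induction, $X_k=X_0$ for all $k$, and the run is infinite. For small $t$, Theorem \ref{thm:bd}(a) gives $C_k\to G_0$. The limit is not positive. By Lemma \ref{lem:retr}, $(C_{k+1})_{nn}\ge e^{-c}(C_k)_{nn}$, so the convergence is not even superlinear.
\end{example}

The second example shows that, without a residual threshold, the method can fail on an open set of starting points.

\begin{example}\label{ex:2}
Let $n=4$ and fix the parameters of Algorithm \ref{alg}. Put
\[
A=\frac12\begin{bmatrix}0&1&1&0\\1&0&1&0\\1&1&0&0\\0&0&0&2\end{bmatrix},\qquad\Lambda^0=\mathrm{diag}(1,1,-\tfrac12,-\tfrac12).
\]
These matrices are orthogonally similar. Let $\mathcal U$ be the compact set of doubly stochastic $C$ with $\|C-A\|\le\frac14$.

Suppose that $C\in\mathcal U$ has spectrum $(1,1,-a,-a)$ with $a\ge\frac12$. Then $C$ is reducible and, being doubly stochastic, splits into irreducible diagonal blocks. The indices $1,2,3$ lie in one block, so $C=C'\oplus[1]$ with $\operatorname{tr}C'=1-2a\ge0$. Thus $a=\frac12$, and $C'$ is a convex combination of the two cyclic permutation matrices. Its spectrum is real, which forces $C=A$.

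It follows that the set $\{C\in\mathcal U:\|C-A\|\ge\frac18\}$ has a positive distance $\delta_0$ from the closed set of real matrices with the spectrum of $\Lambda^0$.

If $\varphi_k\le\sigma_{\max}$, Lemma \ref{lem:cg} gives $\|Y_k\|\le1$ and $\|\Delta_k\|^2\le\varphi_k$. By Lemma \ref{lem:retr}, we can therefore fix $\bar\varphi\in(0,\min\{\sigma_{\max},\delta_0/2\})$, independently of the list, so that $\varphi_k\le\bar\varphi$ implies $\|C_{k+1}-C_k\|<\frac18$.

Choose $a>\frac12$ close to $\frac12$, and then $b<1$ close to $1$. We can arrange that $\Lambda=\mathrm{diag}(1,b,-a,-a)$ satisfies
\[
\|\Lambda-\Lambda^0\|<e^{-\gamma/2}\bar\varphi,\qquad 2a<1+b,
\]
and, by compactness, that no matrix in $\mathcal U$ has the spectrum of $\Lambda$. This list is realizable: if $H$ is the Sylvester--Hadamard matrix of order four, then $\frac14H\Lambda H^T$ is doubly stochastic with positive entries $\frac14(1+b\pm2a)$ and $\frac14(1-b)$.

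Consider the starting points with $\|C_0-A\|<\frac18$ and $\varphi_0<e^{-\gamma/2}\bar\varphi$. They form an open set. It is nonempty, as we may take $V_0=0$, $Q_0\Lambda^0Q_0^T=A$, and $C_0$ close to $A$.

From any such point, $\varphi_k<\bar\varphi$ for all $k$. So $C_k$ is within $2\bar\varphi<\delta_0$ of $Q_k(\Lambda^0+V_k)Q_k^T$, and $\|C_k-A\|$ never lies in $[\frac18,\frac14]$. Each step is shorter than $\frac18$, so $\|C_k-A\|<\frac18$ for all $k$. The run therefore never stops, and $\ell>0$ by Theorem \ref{thm:bd}(b).
\end{example}

\section{Concluding remarks}\label{sec:5}
The quadratic convergence theorem of \cite{WZB} holds without its surjectivity hypothesis, which is never satisfied. The method can fail only if the smallest entry of $C_k$ tends to zero. For almost every list, this cannot happen once the residual is below a fixed threshold.

Two questions remain open. Our proof gives no explicit value of $\varepsilon_0$, and a useful lower bound would provide a rigorous restart rule. Also, the global assertion in Theorem \ref{thm:reg}(b) requires geometrically decaying $\gamma_k$, whereas the other theorems allow any summable sequence. We do not know whether it holds for the choice $\gamma_k=(k+2)^{-2}$ used in the experiments of \cite{WZB}.

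\end{document}
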